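# The common invariant cone problem is undecidable for four 3×3 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether an irreducible family of four nonsingular $3\times3$ integer matrices has a common invariant cone. This confirms, in the smallest possible dimension, the expectation of Mejstrik and Protasov that irreducibility does not make the problem decidable. The program of a Turing machine is stored in the coefficients of one fractional-linear map, which is used to compare two Cantor sets lying on two ellipses. As consequences, the problem is undecidable for irreducible pairs of $9\times9$ integer matrices, and it is undecidable whether the minimal invariant cone of an irreducible family of five positive $4\times4$ integer matrices is polyhedral. An application to probabilistic automata is given.

## 1. Introduction

Let $\mathcal A$ be a finite family of real $d\times d$ matrices. An *invariant cone* of $\mathcal A$ is a closed convex pointed cone $K\subset\mathbb R^d$ with nonempty interior such that $AK\subset K$ for all $A\in\mathcal A$. The family is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$. The *invariant cone problem* asks whether a given family has an invariant cone. We determine the dimensions in which this problem is decidable for irreducible integer families.

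**1.1. Motivation.** An invariant cone makes Perron–Frobenius theory available for all products of the matrices at once. This is useful for switching systems and for computing joint spectral characteristics.

Mejstrik and Protasov [MP] proposed two algorithms for irreducible families. Their Primal-Dual Algorithm halts exactly when there is no invariant cone, and their Polyhedral Cone Algorithm tries to construct one. Together the algorithms settled every random pair tested in dimensions two and three. It is natural to ask whether they can be completed to a decision procedure, at least for a few matrices of small size.

**1.2. What is known about decidability?** The case of one matrix was solved in [V], and families of $2\times2$ matrices were studied in [EMT, RSS]. The basic negative result is due to Protasov.

**Theorem A** [P, Theorem 2]. *No algorithm solves the invariant cone problem for all families of four integer matrices.*

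The families in its proof are reducible. Forni, Jungers and Sepulchre [FJS] pointed out this feature and studied the irreducible case separately. In [MP, Section 1.3] it is asked whether the theorem remains true for irreducible families, and an affirmative answer is expected.

Two other results are close to ours. Rote [R] proved that the threshold problem is undecidable for weighted automata with six states and four letters. One can pass to a minimal realization and adjoin a rank-one matrix, in the manner of [BT]. This gives undecidability for irreducible families of five matrices of size at most six, with singular matrices allowed. The dimension six comes from squaring a three-dimensional encoding of the Post correspondence problem.

Quartz, Shevchenko, De Sterck and Liu [QSDL] proved that mortality is undecidable for families of $5799$ integer $2\times2$ matrices. They let fractional-linear maps act on digit strings, and they use digit-deleting maps after which a wrong digit cannot be repaired. Our proof shares both features. Their argument is $p$-adic and detects an exact equality, whereas a cone expresses only real inequalities. They also use a separate matrix for each transition.

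**1.3. The main result.**

**Theorem 1.** *There is an algorithm that transforms a Turing machine $\mathcal M$ into an irreducible family $\mathcal A=\{R,G,H,S\}$ of nonsingular $3\times3$ integer matrices with the following properties.*

*a) If $\mathcal M$ does not halt on the empty tape, then $\mathcal A$ has an invariant cone.*

*b) If $\mathcal M$ halts on the empty tape, then some product of matrices from $\mathcal A$ has a negative eigenvalue that exceeds all its other eigenvalues in modulus.*

*In particular, the invariant cone problem is undecidable for irreducible families of four nonsingular $3\times3$ integer matrices.*

The last assertion follows from the Krein–Rutman theorem: if a matrix has an invariant cone, then its spectral radius is an eigenvalue.

Theorem 1 keeps the number of matrices of Theorem A. Its dimension is optimal, since the problem is decidable for $d\le2$. The cases of two and of three $3\times3$ matrices are not settled here.

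**1.4. The roadmap.** In Section 2 we express a computation by linear and quadratic conditions on binary sequences. In Section 3 we pack all these conditions into one fractional-linear map $\Phi$. They become the single requirement that both $x$ and $\Phi(x)$ have only the digits $0$ and $1$ in a large base. The first digit of $\Phi(x)$ that violates this requirement can be large only if the machine halts.

In Section 4 we build the matrices. The matrix $G$ writes a digit, $S$ applies $\Phi$, and $H$ erases a digit. The reflection $R$ exchanges the two digits. Writing and erasing take place on two different ellipses, placed so that products taken in a wrong order do no harm. A large digit carries a point of the second ellipse outside the first one, and this destroys every cone.

Section 5 treats other dimensions and pairs of matrices, Section 6 the minimal cone, and Section 7 applications.

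**1.5. Notation.** Vectors are written in bold, and $(\cdot,\cdot)$ is the scalar product. The coefficient of $t^n$ in a power series $x$ is $x_n$. Multiplying matrices by positive numbers affects none of our statements, so it suffices to construct rational matrices. Throughout, $\mathcal M$ has one tape, infinite to the right, and starts on the empty tape.

## 2. A computation as a system of quadratic rules

### 2.1. Two delayed copies of a sequence

We start from the classical encoding of a computation by two tracks. A configuration of $\mathcal M$ on a finite initial piece of the tape is a word over a finite alphabet $\Gamma$. For configurations of equal length, write $\gamma'\vdash\gamma$ if $\gamma$ follows from $\gamma'$ in one step.

Let $\Sigma=\Gamma\cup\{\#,0\}$, with two new letters. Two words $\omega,\omega'$ of equal length form a word $[\omega,\omega']$ over $\Sigma^2$. Let $\mathcal L$ consist of all words

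$$
[0,0]^{\,l}\;[\#\gamma_0,\,0^{|\gamma_0|+1}]\;[\#\gamma_1,\#\gamma_1']\cdots[\#\gamma_T,\#\gamma_T']\;[\#,\#],\qquad l,T\ge0,
$$

where $\gamma_0$ is an initial configuration, $\gamma_i'\vdash\gamma_i$ for $1\le i\le T$, and $\gamma_T$ is halting. The relation $\vdash$ is checked locally, so $\mathcal L$ is a regular language.

**Lemma 1.** *a) Let $(W_j)_{j\in\mathbb Z}$ be a sequence over $\Sigma$ with $W_j=0$ for $j<M$. Let $N_1,N_2\in\{0,1,\dots,\infty\}$, and put $W_{-\infty}=0$. If the word with letters $[W_{j-N_1},W_{j-N_2}]$, $j=M,\dots,J$, belongs to $\mathcal L$, then $\mathcal M$ halts.*

*b) If $\mathcal M$ halts, then there are a word $\omega$ of length $n$ and a number $0<s<n$ such that $[0,0]^l[\omega,\omega']\in\mathcal L$ for all $l$, where $\omega'$ is the prefix of length $n$ of $0^s\omega$.*

*Proof.* a) Both tracks contain nonzero letters, so $N_1,N_2$ are finite. After their leading zeros are deleted, the tracks become

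$$
\#\gamma_0\#\gamma_1\cdots\#\gamma_T\#\qquad\text{and}\qquad\#\gamma_1'\cdots\#\gamma_T'\# .
$$

These are prefixes of the same sequence. Hence $\gamma_i'=\gamma_{i-1}$, and $\gamma_0\vdash\dots\vdash\gamma_T$.

b) Write the halting computation on a sufficiently long piece of tape. Take $\omega=\#\gamma_0\cdots\#\gamma_T\#$ and $s=|\gamma_0|+1$. □

### 2.2. The rules

Take a finite automaton for $\mathcal L$ in which no transition enters the initial state and no transition leads from a state to itself. This is achieved by adding a new initial state and recording the parity of the number of steps.

A *move* $\tau$ is a transition together with an arbitrary output letter $\operatorname{out}(\tau)\in\Sigma$. The letter read by the move is $[\operatorname{in}_1(\tau),\operatorname{in}_2(\tau)]$. Let $\mathcal T$ be the set of moves, and put

$$
L_0=2|\mathcal T|+9,\qquad L=3L_0+10 .
$$

We use the following finite set of *types*:

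- the moves $\tau\in\mathcal T$;
- two *markers* $a_1,a_2$;
- the *echoes*, which are the unordered pairs $\{a_i,\tau\}$ and $\{a_1,a_2\}$;
- $L$ further types $h_1,\dots,h_L$.

A *pattern* assigns to each type $\alpha$ a sequence $\xi_\alpha(j)\in\{0,1\}$ that vanishes for $j<0$. The type is *active* at time $j$ if $\xi_\alpha(j)=1$. We write $(\xi_\alpha*\xi_\beta)(j)=\sum_i\xi_\alpha(i)\xi_\beta(j-i)$.

A pattern *obeys the rules at time $j$* if each of the expressions (R1)–(R6) belongs to $\{0,1\}$ and (R7) holds. An expression preceded by $\pm$ stands for two rules, which together say that it vanishes.

**(R1)** $\sum_{\tau}\xi_\tau(j)$.

**(R2)** $\pm\Big(\sum_{\tau\text{ leaves }z}\xi_\tau(j)-\sum_{\tau\text{ enters }z}\xi_\tau(j-1)\Big)$, for each non-initial state $z$.

**(R3)** $\pm\Big(\sum_{\operatorname{in}_i(\tau)=\sigma}\xi_\tau(j)-\sum_{\operatorname{out}(\tau)=\sigma}\xi_{\{a_i,\tau\}}(j)\Big)$, for $i=1,2$ and $\sigma\in\Sigma\setminus\{0\}$.

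**(R4)** $\sum_{\tau\text{ enters an accepting state}}\xi_\tau(j)-\xi_{h_i}(j)$, for $i=1,\dots,L$.

**(R5)** $2(\xi_\alpha*\xi_\beta)(j)-\xi_e(j)$, for each echo $e=\{\alpha,\beta\}$.

**(R6)** $(\xi_{a_i}*\xi_{a_i})(j)$, for $i=1,2$.

**(R7)** $(\xi_\alpha*\xi_\beta)(j)=0$ for every pair of types, equal or not, whose convolution does not occur in (R5) or (R6).

The *alarm* at time $j$ is the sum $\sum_{i=1}^L\xi_{h_i}(j)$.

**Lemma 2.** *a) If a pattern obeys the rules at times $0,\dots,J$ and its alarm at time $J$ is nonzero, then $\mathcal M$ halts.*

*b) If $\mathcal M$ halts, then there are numbers $N$ and $J<3N$ and a pattern, vanishing outside $[N,J]$, that obeys the rules at times $0,\dots,J$. Its alarm is $0$ before time $J$ and $L$ at time $J$.*

*Proof.* a) By (R4), a move entering an accepting state is active at time $J$. Let $M$ be the first time at which a move is active. By (R1) and (R2), exactly one move is active at each time $M,\dots,J$, and these moves form an accepting path. Let $W_j$ be the output at time $j\in[M,J]$, and let $W_j=0$ for other $j$. Rule (R7) gives $2M>J$.

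Let $N_i$ be the first time at which $a_i$ is active, or $\infty$ if there is none. If $a_i$ is active again at a time $N'>N_i$, then (R6) gives $N_i+N'>J$. Thus $2N'>J$, and so $N'+M>J$. It follows that

$$
(\xi_{a_i}*\xi_\tau)(j)=\xi_\tau(j-N_i),\qquad j\le J .
$$

By (R5), this number equals $\xi_{\{a_i,\tau\}}(j)$. By (R3), the path reads the letter $[W_{j-N_1},W_{j-N_2}]$ at time $j$. Now apply Lemma 1a.

b) Take $\omega,n,s$ from Lemma 1b, and put $N=2n$ and $J=6n-1$. Activate $a_1$ at time $2n$ and $a_2$ at time $2n+s$. At times $3n,\dots,J$, follow an accepting path for $[0,0]^{2n}[\omega,\omega']$, and output $\omega$ followed by zeros. For each echo $e=\{\alpha,\beta\}$, put $\xi_e=\xi_\alpha*\xi_\beta$ on $[0,J]$. Activate all $h_i$ at time $J$. All remaining values are zero.

Rules (R1)–(R6) hold by construction. No marker is active before time $2n$, no move before time $3n$, and no other type before time $4n$. Hence every convolution in (R7) vanishes before time $6n$. □

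## 3. A system of rules as one fractional-linear map

### 3.1. Placing the rules on a line

Assign increasing numbers from the list $30,300,3000,\dots$ in the following order: a number $r_\alpha$ to each type, then a number $q$, then a number $\rho_\ell$ to each rule $\ell$ in (R1)–(R4), and finally a number $\rho_{\rm al}$ to the alarm. For the rule $\ell$ in (R5) belonging to $\{\alpha,\beta\}$, put $\rho_\ell=q+r_\alpha+r_\beta$. Let $k=10\rho_{\rm al}$.

Let $\ell$ be a rule in (R1)–(R5) or the alarm. Its linear part is a sum of terms $\varepsilon\,\xi_\alpha(j-\delta)$ with $\varepsilon=\pm1$ and $\delta\in\{0,1\}$. No type occurs twice in this sum; for (R2), this holds because the automaton has no loops. Define

$$
P(t)=1+t+\sum_\ell\ \sum_{\varepsilon\,\xi_\alpha(j-\delta)\text{ in }\ell}\varepsilon\,t^{\rho_\ell-r_\alpha+k\delta}.
$$

All exponents in the double sum are positive multiples of $3$.

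A power series is *binary* if its coefficients are $0$ or $1$. Call the positions $kj+r_\alpha$ *legal*. We identify a binary series $x$ supported on legal positions with the pattern $\xi_\alpha(j)=x_{kj+r_\alpha}$. For such a series, $Px+t^qx^2$ is supported on the following residues modulo $k$:

1. $r_\alpha$ and $r_\alpha+1$;
2. $\rho_\ell$, where $\ell$ is in (R1)–(R4) or is the alarm;
3. $q+r_\alpha+r_\beta$, for unordered pairs of types, equal or not;
4. $\rho_\ell-r_\alpha+r_\beta$, where $\varepsilon\,\xi_\alpha(j-\delta)$ is a linear term of $\ell$ and $\beta\ne\alpha$.

All these numbers, together with the numbers $2q+3r_\alpha$, are distinct and lie in $(0,k)$. Indeed, the numbers $r_\alpha+1$ are the only ones not divisible by $3$. The others are combinations of the numbers taken from the list, with coefficients between $-1$ and $3$, and such a combination determines its coefficients. In item 4, the coefficient $-1$ identifies $\alpha$. The rule $\ell$ is then identified by its own number or, in the case of (R5), by its echo $\alpha$. What remains identifies $\beta$.

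Define a binary series $c$ with $k$-periodic coefficients. Put $c_n=0$ at the residues in items 1 and 2, at those in item 3 that belong to (R5) or (R6), and at those in item 4 with $\varepsilon=+1$. Put $c_n=1$ at all other residues.

For $x$ supported on legal positions, the coefficient of $t^{kj+r}$ in $c+Px+t^qx^2$ is given by the following table.

| Residue $r$ | Coefficient |
|---|---|
| $r_\alpha$ or $r_\alpha+1$ | $\xi_\alpha(j)$ |
| belonging to (R1)–(R6) or to the alarm | the value of that expression at time $j$ |
| $q+r_\alpha+r_\beta$, with the pair in (R7) | $1+(\xi_\alpha*\xi_\alpha)(j)$ if $\alpha=\beta$; otherwise $1+2(\xi_\alpha*\xi_\beta)(j)$ |
| item 4 | $\xi_\beta(j-\delta)$ if $\varepsilon=1$; otherwise $1-\xi_\beta(j-\delta)$ |
| any other | $1$ |

Thus a coefficient lies outside $\{0,1\}$ exactly when the corresponding rule fails or the alarm exceeds $1$.

### 3.2. The map

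Put

$$
\Phi(x)=c+\frac{P^2x}{P-t^qx}=c+Px+t^qx^2+\frac{t^{2q}x^3}{P-t^qx}.\tag{1}
$$

Since $P(0)=1$, the series $y=\Phi(x)$ has integer coefficients for every binary series $x$. We say that $x$ *reaches* $n$ if $y_0,\dots,y_{n-1}\in\{0,1\}$.

We shall also substitute a small positive number for $t$. From now on, the constants in $O(\cdot)$ and the required smallness of $t$ depend only on $\mathcal M$. They arise from geometric series and can be computed from $P$ and $L$.

**Proposition 1.** *a) If a binary series $x$ reaches $n$, then the value of $y=\Phi(x)$ at a small $t>0$ is*

$$
\sum_{i\le n}y_it^i+O(t^{n+1}),
$$

*uniformly in $x$ and $n$.*

*b) If $\mathcal M$ does not halt and $x$ reaches $n$, then $|y_n|\le L_0$.*

*c) If $\mathcal M$ halts, then some binary polynomial $x$ reaches a position $n$ with $y_n=L$.*

*Proof.* Let $x$ reach $n$. We may assume that $x\ne0$. Let $x^\circ$ be the part of $x$ supported on legal positions, and put

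$$
z=c+Px+t^qx^2,\qquad z^\circ=c+Px^\circ+t^q(x^\circ)^2 .
$$

If $x$ and $x^\circ$ agree at all positions up to $i-3$, then

$$
z_i=z_i^\circ+(x_i-x_i^\circ)+(x_{i-1}-x^\circ_{i-1})\ \ge\ z_i^\circ.\tag{2}
$$

Let $n_0$ be the order of $x$, and put $n_3=2q+3n_0$. By (1), we have $y_i=z_i$ for $i<n_3$, and $y_{n_3}=z_{n_3}+1$.

*Step 1: $n\le n_3$, and $x$ agrees with $x^\circ$ up to position $n-2$.*

Suppose that $x\ne x^\circ$, and let $i$ be the first illegal position with $x_i=1$. If $i\equiv2\pmod3$, then $z_i^\circ=1$, and (2) gives $z_i\ge2$. Otherwise $i+1$ is neither divisible by $3$ nor congruent to any $r_\alpha+1$ modulo $k$. Then $z_{i+1}^\circ=1$ and $z_{i+1}\ge2$. Since $x$ reaches $n$, both cases give

$$
i\ge\min(n-1,n_3).\tag{3}
$$

Now suppose that $n_3<n$. By (3), the series $x$ and $x^\circ$ agree below $n_3$. In particular $n_0$ is legal, so $n_3\equiv2q+3r_\alpha\pmod k$ for some $\alpha$. Hence $z^\circ_{n_3}=1$ and $y_{n_3}\ge2$, a contradiction. Thus $n\le n_3$, and (3) completes the step.

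In particular, (2) holds for all $i\le n$, and

$$
z_i^\circ=y_i\quad(i\le n-2),\qquad z_i^\circ\le1\quad(i<n),\qquad 0\le y_n-z_n^\circ\le3 .\tag{4}
$$

*Step 2: at most two positions $i$ satisfy $x_i=1$ and $2i+q<n$.*

Such a position is legal. Its type is a marker, since otherwise the table gives $z^\circ_{2i+q}\ge2$. Two such positions $i\ne i'$ of the same type would give $z^\circ_{i+i'+q}\ge2$. This proves the claim.

*Step 3: proof of a).* Write $x=x'+x''$, where $x'$ consists of the terms from Step 2. Then

$$
\Phi(x)=\big[c+Px+t^qx'(x'+2x'')\big]+t^q(x'')^2+\frac{t^{2q}x^3}{P-t^qx}.
$$

The coefficients of $x'(x'+2x'')$ lie in $[0,4]$. Hence the coefficients of the bracket are bounded in terms of $P$ alone. Each of the other two terms is either zero or has an order $i\ge n$, leading coefficient $1$, and value $t^i(1+O(t))$. This proves a). It also shows that the coefficient of $t^n$ in $t^qx^2$ is at most $5$.

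*Step 4: proof of b).* If $n$ is not an alarm position, then the table and Step 3 give $|z_n^\circ|\le\max(2|\mathcal T|,6)$.

Let $n=kJ+\rho_{\rm al}$. The positions of all rules at times $0,\dots,J$ are at most $n-3$. By (4), the pattern $x^\circ$ obeys these rules. By Lemma 2a, its alarm $z_n^\circ$ is zero.

In both cases, (4) gives $|y_n|\le L_0$.

*Step 5: proof of c).* Take the pattern from Lemma 2b, and put $n=kJ+\rho_{\rm al}$. Then $n<3kN\le n_3$, so the table gives all coefficients $y_0,\dots,y_n$. The last one is $L$, and the others lie in $\{0,1\}$. □

## 4. The four matrices

### 4.1. Two ellipses

Let

$$
\Lambda=\Big\{\boldsymbol w\in\mathbb R^3:\ w_0\ge\sqrt{w_1^2+w_2^2}\Big\},\qquad
\boldsymbol\nu(z)=\big(1+|z|^2,\ 2\operatorname{Re}z,\ 1-|z|^2\big),\quad z\in\mathbb C .
$$

For $\boldsymbol w=\boldsymbol\nu(z)$ we have $w_0^2-w_1^2-w_2^2=4(\operatorname{Im}z)^2$. Every nonzero vector of $\Lambda$ is a positive multiple of some $\boldsymbol\nu(z)$ or of $\boldsymbol\nu(\infty)=(1,0,-1)$.

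Let $f(z)=(f_1z+f_2)/(f_3z+f_4)$ be a nonconstant map with rational coefficients. There is a rational matrix $[f]$ such that

$$
[f]\,\boldsymbol\nu(z)=|f_3z+f_4|^2\,\boldsymbol\nu(f(z)),
$$

because the right-hand side is linear in $1$, $\operatorname{Re}z$ and $|z|^2$. This matrix maps $\Lambda$ onto itself and is nonsingular, since $[f^{-1}][f]$ is a positive multiple of the identity. For affine maps we take $f_3=0$ and $f_4=1$.

Let $t>0$ be a small rational number, and put

$$
g(z)=1+tz,\qquad u_*=\frac1{1-t},\qquad \lambda(x)=2x-u_*,\qquad \psi=\lambda\circ\Phi\circ\lambda^{-1}.
$$

Here $\Phi$ is the fractional-linear map (1), with the rational numbers $c(t)$ and $P(t)$ substituted. The point $u_*$ is fixed by $g$. The map $\lambda$ replaces the digits $0,1$ by $-1,1$:

$$
\lambda\Big(\sum_i x_it^i\Big)=\sum_i(2x_i-1)t^i .
$$

The difference quotient of $\Phi$ at $x,x'$ equals $P^3/\big((P-t^qx)(P-t^qx')\big)$. Therefore

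$$
\psi(u)-\psi(u')=(u-u')(1+O(t)),\qquad |u|,|u'|\le5 .\tag{5}
$$

Put $\kappa=2L-1$, $D=\operatorname{diag}(1,\tfrac54,\tfrac14)$, $C=D\,[z/\kappa]$, and

$$
\boldsymbol\mu(v)=C\boldsymbol\nu(v)=D\boldsymbol\nu(v/\kappa).
$$

The two ellipses mentioned in the introduction are the sections of $\Lambda$ and $D\Lambda$ by the plane $w_0=1$. Our family $\mathcal A$ consists of

$$
R=\operatorname{diag}(1,-1,1),\qquad G=[g],\qquad H=CG^{-1}C^{-1},\qquad S=C\,[\psi].
$$

These matrices are rational and nonsingular. Writing $\sim$ for equality up to a positive factor, we have

$$
\begin{gathered}
R\boldsymbol\nu(u)=\boldsymbol\nu(-u),\qquad R\boldsymbol\mu(v)=\boldsymbol\mu(-v),\\
G\boldsymbol\nu(u)=\boldsymbol\nu(g(u)),\qquad H\boldsymbol\mu(v)=\boldsymbol\mu(g^{-1}(v)),\qquad S\boldsymbol\nu(u)\sim\boldsymbol\mu(\psi(u)).
\end{gathered}\tag{6}
$$

We also need the smaller cone $\Lambda_0=\{\boldsymbol w\in\Lambda:\ w_1^2+w_2^2\le\frac58w_0^2\}$ and the set $X=\{z\in\mathbb C:\boldsymbol\nu(z)\in\Lambda_0\}$. Every nonzero vector of $\Lambda_0$ is a positive multiple of $\boldsymbol\nu(z)$ for some $z\in X$.

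**Lemma 3.** *a) If $z\in X$, then $|z|\le3$ and $|\operatorname{Im}z|\ge0.3$.*

*b) If $|v|\le\kappa/3$ or $|v|\ge3\kappa$, then $\boldsymbol\mu(v)\in\Lambda_0$.*

*c) If $u$ lies within a sufficiently small absolute distance of $1$ or $-1$, then $\boldsymbol\nu(u)\sim\boldsymbol\mu(v)$ for some $v$ with $|\operatorname{Im}v|\ge\kappa/2$.*

*Proof.* a) Let $\boldsymbol w=\boldsymbol\nu(z)$. If $|z|>3$, then $|w_2|>\frac45w_0$, which is impossible in $\Lambda_0$. Also $4(\operatorname{Im}z)^2\ge\frac38w_0^2\ge\frac38$.

b) The vector $\boldsymbol w=\boldsymbol\nu(v/\kappa)$ satisfies $|w_1|\le\frac35w_0$ and $|w_2|\le w_0$. It remains to note that $(\frac54\cdot\frac35)^2+(\frac14)^2=\frac58$.

c) The vector $D^{-1}\boldsymbol\nu(\pm1)=\boldsymbol\nu\big((\pm4+3\mathrm i)/5\big)$ lies in the interior of $\Lambda$. The claim follows by continuity. □

### 4.2. If the machine does not halt

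Let $U$ be the set of numbers obtained from $X$ by finitely many applications of $g$ and of the change of sign. Since $X=-X$, it consists of the numbers

$$
u=\sum_{i<l}\varepsilon_it^i+t^lz,\qquad l\ge0,\quad\varepsilon_i=\pm1,\quad z\in X.\tag{7}
$$

Let $V$ be the set obtained from $\psi(U)$ by finitely many applications of $g^{-1}$ and of the change of sign. It consists of the numbers $\pm v_j$, where

$$
v_0=\psi(u),\qquad v_{j+1}=\frac{v_j-\varepsilon_j'}{t},\qquad u\in U,\quad\varepsilon_j'=\pm1 .\tag{8}
$$

**Lemma 4.** *If $\mathcal M$ does not halt and $t$ is small enough, then every $v\in V$ satisfies $|v|\le\kappa/3$ or $|v|\ge3\kappa$.*

*Proof.* Consider a sequence (8), with $u$ given by (7). Let $x$ be the binary polynomial with $2x_i-1=\varepsilon_i$ for $i<l$ and $x_i=0$ for $i\ge l$. Put $y=\Phi(x)$. Then $u-\lambda(x)=t^l(z+u_*)$, and (5) gives

$$
v_0=\lambda(\Phi(x))+t^l\big(z+1+O(t)\big).
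$$

Let $n\le l$ be the largest index such that $\varepsilon_i'=2y_i-1$ for all $i<n$. Then $x$ reaches every $j\le n$. By Proposition 1a,

$$
v_j=2y_j-1+t^{\,l-j}(z+1)+O(t),\qquad j\le n .
$$

Proposition 1b and Lemma 3a now give $|v_j|\le2L_0+6\le\kappa/3$ for $j\le n$.

If $n=l$, then $|\operatorname{Im}v_n|\ge0.3-O(t)$. If $n<l$, then $2y_n-1$ and $\varepsilon_n'$ are different odd integers, so $|v_n-\varepsilon_n'|\ge2-O(t)$. In both cases,

$$
|v_{n+1}|\ge\frac1{4t}\ge3\kappa .
$$

All further steps (8) preserve the inequality $|v|\ge3\kappa$. □

**Proposition 2.** *If $\mathcal M$ does not halt and $t$ is small enough, then $\mathcal A$ has an invariant cone $K\subset\Lambda$ that contains $\boldsymbol\mu(v)$ for all $|v|\ge3\kappa$.*

*Proof.* Let $U_1$ consist of the numbers (7) with $l\ge1$. Put $V_\infty=\{v\in\mathbb C:|v|\ge3\kappa\}$ and

$$
Z=\boldsymbol\nu(U_1)\cup\boldsymbol\mu(V)\cup\boldsymbol\mu(V_\infty).
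$$

We use (6) to check that each of the four matrices maps $Z$ into itself, up to positive factors. For $R$ this is clear.

By Lemmas 4 and 3b, both $\boldsymbol\mu(V)$ and $\boldsymbol\mu(V_\infty)$ lie in $\Lambda_0$. Hence every vector of $Z$ is a positive multiple of $\boldsymbol\nu(u)$ for some $u\in U$. Therefore $G$ maps $Z$ into $\boldsymbol\nu(U_1)$, and $S$ maps $Z$ into $\boldsymbol\mu(V)$.

The matrix $H$ preserves both $\boldsymbol\mu(V)$ and $\boldsymbol\mu(V_\infty)$. Finally, let $u\in U_1$. Then $u=\pm1+O(t)$, so $\boldsymbol\nu(u)\sim\boldsymbol\mu(v)$ with $|\operatorname{Im}v|\ge\kappa/2$, by Lemma 3c. Hence $|g^{-1}(v)|\ge\kappa/(2t)\ge3\kappa$. Thus $H$ maps $\boldsymbol\nu(U_1)$ into $\boldsymbol\mu(V_\infty)$.

Let $K$ be the closed convex cone generated by $Z$. It is preserved by $\mathcal A$. It is pointed because it lies in $\Lambda$, and it has nonempty interior because $\boldsymbol\mu(V_\infty)$ spans $\mathbb R^3$. □

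### 4.3. If the machine halts

Put $\boldsymbol e=\boldsymbol\nu(u_*)$ and $\boldsymbol b=(\frac12,0,\frac12)$, so that $(\boldsymbol b,\boldsymbol\nu(z))=1$ for all $z\in\mathbb C$. Since $g^j(z)\to u_*$, we have

$$
G^j\to\boldsymbol e\,\boldsymbol b^T\qquad(j\to\infty).\tag{9}
$$

**Proposition 3.** *If $\mathcal M$ halts and $t$ is small enough, then some product of matrices from $\mathcal A$ has a negative eigenvalue that exceeds its other eigenvalues in modulus.*

*Proof.* Let $\mathcal S$ be the closure of the set of positive multiples of products of matrices from $\mathcal A$. It is a semigroup. By continuity of eigenvalues, it suffices to find a rank-one matrix with negative trace in $\mathcal S$.

Take $x$ and $n$ from Proposition 1c. All but finitely many digits of $\lambda(x)$ equal $-1$. Hence $\lambda(x)$ is obtained from $u_*$ by applications of $g$ and of the change of sign. Start (8) at $u=\lambda(x)$, with $\varepsilon_i'=2y_i-1$ for $i<n$. By Proposition 1a,

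$$
v_n=2L-1+O(t)=\kappa+O(t).
$$

By (6) and (9), it follows that

$$
\boldsymbol p\,\boldsymbol b^T\in\mathcal S,\qquad \boldsymbol p=\boldsymbol\mu(-v_n)=\big(2,-\tfrac52,0\big)+O(t).
$$

Next, $\Phi(0)=c$ is a binary series. So the number $v^*=\psi(-u_*)=\lambda(c)$ has an infinite expansion with digits $\pm1$. Let $\varphi_j$ be the composition of the steps (8) that erase its first $j$ digits. Then

$$
\varphi_j(v)=t^{-j}(v-v^*)+O(1),
$$

and $C[\varphi_j]C^{-1}$ is a product of the matrices $H$ and $R$. As $j\to\infty$,

$$
t^{2j}\boldsymbol\mu(\varphi_j(v))\to\kappa^{-2}|v-v^*|^2\,\boldsymbol m,\qquad \boldsymbol m=D\boldsymbol\nu(\infty)=\big(1,0,-\tfrac14\big).
$$

If $\psi_3u+\psi_4$ is the denominator of $\psi$, then $(\psi_3u+\psi_4)(\psi(u)-v^*)$ is a nonzero constant multiple of $u+u_*$. Therefore the matrices $t^{2j}C[\varphi_j]C^{-1}S$ converge to a positive multiple of $\boldsymbol m\,\boldsymbol n^T$, where $\boldsymbol n$ is defined by

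$$
(\boldsymbol n,\boldsymbol\nu(u))=|u+u_*|^2 .
$$

Thus $\boldsymbol m\,\boldsymbol n^T\in\mathcal S$ and $\boldsymbol n=(1,1,0)+O(t)$.

The product of the two rank-one matrices has trace

$$
(\boldsymbol n,\boldsymbol p)\,(\boldsymbol b,\boldsymbol m)=\big(-\tfrac12+O(t)\big)\cdot\tfrac38<0 .\qquad\square
$$

### 4.4. Proof of Theorem 1

The requirements on $t$ in Propositions 2 and 3 involve only constants computable from $P$ and $L$. So a suitable rational $t$, and with it the family $\mathcal A$, can be computed without knowing whether $\mathcal M$ halts. It remains to prove irreducibility.

Put $\boldsymbol e'=(2u_*,2,-2u_*)$ and $\boldsymbol e''=\boldsymbol\nu(\infty)$. Then

$$
\boldsymbol\nu(u_*+z)=\boldsymbol e+(\operatorname{Re}z)\,\boldsymbol e'+|z|^2\boldsymbol e'' .
$$

Hence $\boldsymbol e,\boldsymbol e',\boldsymbol e''$ are eigenvectors of $G$ with the distinct eigenvalues $1,t,t^2$. A nonzero common invariant subspace $Y$ is spanned by some of them. The identities

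$$
R\boldsymbol e=\boldsymbol e-2u_*\boldsymbol e'+4u_*^2\boldsymbol e'',\qquad R\boldsymbol e'=-\boldsymbol e'+4u_*\boldsymbol e''
$$

show that $\boldsymbol e''\in Y$.

The vector $S\boldsymbol e''$ is nonzero and lies in $D\Lambda$, so $(\boldsymbol b,S\boldsymbol e'')>0$. Since $\boldsymbol b$ is orthogonal to $\boldsymbol e'$ and $\boldsymbol e''$, we obtain $\boldsymbol e\in Y$. The formula for $R\boldsymbol e$ now gives $Y=\mathbb R^3$. □

## 5. Other dimensions and pairs of matrices

**Theorem 2.** *a) For $d\le2$, the invariant cone problem is decidable for all finite families of integer matrices.*

*b) For every $d\ge4$, it is undecidable for irreducible families of five nonsingular $d\times d$ integer matrices.*

*c) It is undecidable for irreducible pairs of $9\times9$ integer matrices, one of which is a fixed signed permutation matrix.*

Together with Theorem 1, this shows that the problem for irreducible integer families is decidable if and only if $d\le2$.

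*Proof.* a) The case $d=1$ is trivial. An invariant cone in the plane is the image of the quadrant under a nonsingular matrix $T$. So we ask whether there is $T$ such that all the matrices $T^{-1}AT$ are nonnegative. This is a first-order sentence over the reals, and it is decidable by Tarski's theorem.

b) Let $E$ be a diagonal matrix of size $d-3$ with distinct positive rational entries, such that $2\|E\|\,\|A^{-1}\|<1$ for all $A\in\mathcal A$. Consider the four matrices $A\oplus E$.

Every eigenvalue of a product of $j$ matrices from $\mathcal A$ exceeds $\|E\|^j$ in modulus. Hence, if $\mathcal M$ halts, the conclusion of Proposition 3 persists, and there is no invariant cone.

If $\mathcal M$ does not halt, take $K$ from Proposition 2 and put

$$
K'=\{(\boldsymbol w,\boldsymbol\eta):\ \boldsymbol w\in K,\ \|\boldsymbol\eta\|\le w_0\}.
$$

For $\boldsymbol w\in K$ we have $A\boldsymbol w\in\Lambda$, and so $(A\boldsymbol w)_0\ge\|A\boldsymbol w\|/\sqrt2\ge\|E\|\,w_0$. Thus $K'$ is invariant.

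The cone $K$ contains the fixed cone $D\{\boldsymbol w\in\Lambda:w_2\le-\frac45w_0\}$, which has the interior point $\boldsymbol w^*=(1,0,-\frac9{40})$. Hence $K'$ is preserved by every matrix within a small absolute distance of the map $(\boldsymbol w,\boldsymbol\eta)\mapsto w_0(\boldsymbol w^*,0)$.

Regardless of whether $\mathcal M$ halts, choose the fifth matrix in this neighbourhood. Take it rational, nonsingular, and without zero entries in an eigenbasis of $G\oplus E$. The eigenvalues of $G\oplus E$ are distinct, so the resulting family is irreducible.

c) Multiply $G$ by a large integer, so that $\|G^{-1}\|^{-1}>\|H\|+\|S\|$. On $(\mathbb R^3)^3$, define

$$
B_1(\boldsymbol u,\boldsymbol v,\boldsymbol w)=(R\boldsymbol w,\boldsymbol u,\boldsymbol v),\qquad
B_2(\boldsymbol u,\boldsymbol v,\boldsymbol w)=(G\boldsymbol u+H\boldsymbol v+S\boldsymbol w,\,0,\,0).
$$

The products $B_1^3$, $B_2$, $B_2B_1$, $B_2B_1^2$ act on the first block $Y_1$ as $R,G,H,S$.

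If $K$ is an invariant cone of $\mathcal A$, then $K^3$ is an invariant cone of the pair. Conversely, let $K'$ be an invariant cone of the pair. Then $K'\cap Y_1$ contains $B_2K'$, so it has nonempty interior in $Y_1$. It is therefore an invariant cone of $\mathcal A$.

Finally, take a nonzero vector in a common invariant subspace. Move its block of largest norm to the first place by a power of $B_1$, and apply $B_2$. The result is a nonzero vector of $Y_1$. Since $\mathcal A$ is irreducible, the subspace contains $Y_1$, and hence all three blocks. □

## 6. Can a polyhedral minimal cone be recognized?

An invariant cone is *minimal* if it lies in $K$ or in $-K$ for every invariant cone $K$. An irreducible family that has an invariant cone has a minimal one [MP, Theorem 2]. Section 6 of [MP] asks when this cone is polyhedral. It gives an algorithm that finds the cone in that case, provided that the leading eigenvectors are simple.

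We show that there is no complete test, even for positive matrices. A related result of Monniaux [M] concerns polyhedral invariants of linear programs with guards and six variables.

**Lemma 5.** *Let $\mathcal O$ be the orbit of $\boldsymbol e$ under all products of matrices from $\mathcal A$, including the empty product. If $\mathcal M$ does not halt, then $\mathcal O\subset\Lambda$. If $\mathcal M$ halts, then the conic hull of $\mathcal O$ is $\mathbb R^3$.*

*Proof.* In the first case, (9) gives $\boldsymbol e\in K$, and so $\mathcal O\subset K\subset\Lambda$.

In the second case, consider the closed conic hull of $\mathcal O$. It is preserved by $\mathcal A$, and it has nonempty interior by irreducibility. By Theorem 1, it is not pointed. The largest subspace contained in it is thus nonzero and invariant, so it equals $\mathbb R^3$. A dense convex subset of $\mathbb R^3$ is the whole space. □

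**Theorem 3.** *It is undecidable whether the minimal invariant cone of an irreducible family of five $4\times4$ matrices with positive integer entries is polyhedral.*

*Proof.* Let $\Delta\subset\mathbb R^3$ be a rational tetrahedron with $0$ and $\boldsymbol e$ in its interior. Choose a rational $\theta>0$ such that $\theta\|A\|\le\frac12$ and $\theta A\Delta\subset\operatorname{int}\Delta$ for all $A\in\mathcal A$, and such that $\theta|(\boldsymbol b,\boldsymbol w)|<1$ on $\Delta$. On $\mathbb R\times\mathbb R^3$, consider the four matrices $1\oplus\theta A$ and the rank-one matrix

$$
F(s,\boldsymbol w)=\big(s+\theta(\boldsymbol b,\boldsymbol w)\big)\,(1,\boldsymbol e).
$$

In the basis formed by the vertices of $\{1\}\times\Delta$, all five matrices are positive.

The powers of $1\oplus\theta A$ converge to the projection onto the first coordinate. So the only nontrivial common invariant subspaces of the first four matrices are $\mathbb R\times\{0\}$ and $\{0\}\times\mathbb R^3$. The matrix $F$ preserves neither, and the family is irreducible.

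Let $\mathcal O_\theta$ be the orbit of $\boldsymbol e$ under products of the matrices $\theta A$, and let $\Pi\subset\Delta$ be its closed convex hull. Then $\Pi$ contains $0$ and spans $\mathbb R^3$, and the cone over $\{1\}\times\Pi$ is invariant. It is minimal, because every invariant cone contains a nonzero vector of the range of $F$, that is, $(1,\boldsymbol e)$ or its opposite. We claim that $\Pi$ is a polytope exactly when $\mathcal M$ halts.

If $\mathcal M$ halts, then by Lemma 5 the convex hull of finitely many points of $\mathcal O_\theta$ contains a ball about $0$. All but finitely many points of $\mathcal O_\theta$ lie in this ball. Hence $\Pi$ is a polytope.

If $\mathcal M$ does not halt, then the conic hull of $\Pi$ lies in $\Lambda$. It contains the vectors $G^jR\boldsymbol e=\boldsymbol\nu(g^j(-u_*))$, which span infinitely many different extreme rays of $\Lambda$. So this conic hull is not polyhedral, and $\Pi$ is not a polytope. □

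## 7. Applications

**Algorithms for invariant cones.** The Primal-Dual Algorithm halts on an irreducible family if and only if there is no invariant cone [MP, Theorem 4]. By Theorem 1, the number of its iterations in the halting case has no computable bound in terms of the input, even for four $3\times3$ integer matrices.

The search for a cone cannot be made complete by passing from polyhedral to semialgebraic cones. The existence of a semialgebraic invariant cone of a given descriptive complexity is decidable by Tarski's theorem. If every non-halting machine gave a family with such a cone, then the non-halting machines could be enumerated. Hence some irreducible family of four nonsingular $3\times3$ integer matrices has an invariant cone but no semialgebraic one.

**Probabilistic automata.** The *strict emptiness problem* asks whether a rational probabilistic automaton accepts some word with probability greater than a given threshold. With one accepting state and a given initial distribution, Rote [R, Theorem 1] proved it undecidable for $7$ states and four letters, and for $18$ states and two letters.

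**Corollary 1.** *The strict emptiness problem is undecidable for $4$ states and four letters with threshold $1/4$, and for $10$ states and two letters with threshold $1/10$. There is one accepting state, the transition matrices are positive and doubly stochastic, and the initial distribution is part of the input.*

*Proof.* By Lemma 5, the machine halts if and only if $(\boldsymbol b,Q\boldsymbol e)<0$ for some product $Q$ of matrices from $\mathcal A$. We apply the standard conversion to stochastic matrices, which goes back to Turakainen [T].

Let $T$ be a rational isomorphism from $\mathbb R^3$ onto the zero-sum hyperplane of $\mathbb R^4$, such that the first coordinate of $T\boldsymbol w$ is $-(\boldsymbol b,\boldsymbol w)$. Let $\mathbf 1$ be the vector of ones. Extend $TAT^{-1}$ to a matrix $\widetilde A$ by putting $\widetilde A\mathbf 1=0$.

For a small rational $\theta>0$, the matrices $\frac14\mathbf 1\mathbf 1^T+\theta\widetilde A$ are positive and doubly stochastic, and $\frac14\mathbf 1+\theta T\boldsymbol e$ is a probability distribution. After a word of length $j$ with product $Q$, the probability of the first state is

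$$
\tfrac14-\theta^{j+1}(\boldsymbol b,Q\boldsymbol e).
$$

This proves the first assertion. For the second, apply the same conversion to the pair $B_1,B_2$ and the vectors $(\boldsymbol e,0,0)$ and $(\boldsymbol b,0,0)$. □
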